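# Exact geometric convergence rates for Bayesian shrinkage models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Normal-Gamma and Dirichlet-Laplace priors are widely used in sparse linear regression. In both, a shape parameter $a$ controls the concentration near sparse vectors. Pal and Khare (2014) proved that the associated three-block Gibbs samplers are geometrically ergodic for sample size $n\ge3$, assuming also $a>a^*\approx1/\pi$ in the Dirichlet-Laplace case. We remove both conditions and then study the rate itself. Put $\nu=a$ for the first prior and $\nu=a/2$ for the second. For $\nu\le1/8$, no data set and no starting point gives a total variation rate better than $\Gamma(\frac{1-\nu}2)^2/\{\Gamma(\frac12)\Gamma(\frac12-\nu)\}$. When $a$ is below an inverse polynomial in the size of the design, this number is exactly the rate. For fixed responses, $p$ bounded predictors and any $a\le1/p$, the relaxation time is of order $a^{-2}$, uniformly in $p$.

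**MSC 2020 subject classifications:** Primary 60J05, 60J22; secondary 62F15.

**Keywords and phrases:** Bayesian shrinkage, convergence rate, coupling, geometric ergodicity, reflected random walk.

## 1. Introduction

Regression problems with more predictors than observations are now routine. Consider the model $y=X\beta+\sigma\epsilon$, where $y\in\mathbb R^n$, $X$ is a known $n\times p$ matrix and $\epsilon$ is standard normal. A common Bayesian way to favor sparse $\beta$ is to give each coefficient a scale mixture of normals as its prior. The Bayesian lasso (Park and Casella, 2008) is one example. The Normal-Gamma prior (Griffin and Brown, 2010) and the Dirichlet-Laplace prior (Bhattacharya et al., 2015) can put much more mass near zero, through a small shape parameter $a$. The optimality theory for the latter takes $a$ of order $1/p$ or smaller.

Both models have the form
$$
y\mid\beta,\sigma^2\sim N_n(X\beta,\sigma^2I),\qquad \beta\mid\tau,\sigma^2\sim N_p(0,\sigma^2\operatorname{diag}\tau),\qquad \sigma^2\sim\text{Inverse-Gamma}(\alpha,\xi),
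$$
where $\tau_1,\dots,\tau_p$ are i.i.d. with density $g$, independently of $\sigma^2$.

- In the Normal-Gamma model, $\tau_j\sim\text{Gamma}(a,b)$. We set $\nu=a$.
- In the Dirichlet-Laplace model, $\tau_j=\psi_j\phi_j^2\theta^2$, with independent $\psi_j\sim\text{Exp}(1/2)$, $\phi\sim\text{Dir}(a,\dots,a)$ and $\theta\sim\text{Gamma}(pa,1/2)$. The products $\lambda_j=\phi_j\theta$ are i.i.d. $\text{Gamma}(a,1/2)$. We set $\nu=a/2$.

The posterior distribution $\Pi$ of $z=(\beta,\tau,\sigma^2)$ is explored by the following chain, whose kernel we call $K$.

**Iteration $m+1$ of the Gibbs sampler:**

1. Update $\sigma^2$ from its conditional law given $(\beta_m,\tau_m,y)$.
2. Update $\tau$ from its conditional law given $(\beta_m,\sigma^2_{m+1},y)$.
3. Update $\beta$ from its conditional law given $(\tau_{m+1},\sigma^2_{m+1},y)$.

The Dirichlet-Laplace sampler of Pal and Khare (2014, eq. (4.11)) performs step 2 by drawing $(\psi,\phi,\theta)$ jointly. After any iteration, and also under the posterior, the law of this block given $z$ is its prior law given $\tau$. Recording only $z$ therefore leaves the total variation distance to stationarity unchanged.

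The chain is geometrically ergodic if $\|K^m(z,\cdot)-\Pi\|_{TV}\le M(z)r^m$ for some $r<1$ and finite function $M$. This property underlies central limit theorems and standard errors for Monte Carlo averages (Jones and Hobert, 2001). Pal and Khare (2014) established it for the Normal-Gamma chain when $n\ge3$, and for the Dirichlet-Laplace chain when $n\ge3$ and $a>a^*\approx1/\pi$. They left $a\le a^*$ open. Their drift and minorization argument also does not identify the rate
$$
r(z)=\limsup_{m\to\infty}\|K^m(z,\cdot)-\Pi\|_{TV}^{1/m}.
$$

To state our result, let $\bar\tau$ be the prior mean of $\tau_j$, which is $a/b$ or $8a(a+1)$. Define
$$
\Lambda=\tfrac12\log\det(I+2\bar\tau XX^T),\qquad H=p+\|X\|_F,\qquad
\rho=\rho(\nu)=\frac{\Gamma(\frac{1-\nu}2)^2}{\Gamma(\frac12)\Gamma(\frac12-\nu)}.
$$

**Theorem 1.1.** *Consider either chain, with arbitrary $n,p\ge1$, $X$, $y$ and $\alpha,\xi,a,b>0$. There are an absolute constant $k$, and constants $C,c>0$ depending only on $(n,y,\alpha,\xi,b)$, such that the following hold for every starting point $z$.*

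*(i) The chain is geometrically ergodic, and*
$$\frac1{1-r(z)}\le C\{p+(1+\Lambda)^2(1+\nu^{-2})\}.$$

*(ii) If $\nu\le1/8$, then $r(z)\ge\rho(\nu)$.*

*(iii) If $\nu\le cH^{-k}$, then $\|K^m(z,\cdot)-\Pi\|_{TV}\le M(z)\rho(\nu)^m$ for all $m$, and $r(z)=\rho(\nu)$.*

The function $M$ in (iii) is given in Theorem 4.1. Taylor expansion gives $1-\rho=\pi^2\nu^2/8+O(\nu^3)$. In the range of (iii), the relaxation time $1/(1-r(z))$ is thus asymptotic to $8/(\pi a)^2$ for the Normal-Gamma chain and to $32/(\pi a)^2$ for the Dirichlet-Laplace chain. Since $\Lambda\le\bar\tau\|X\|_F^2$, parts (i) and (ii) determine its order over a wider range.

**Corollary 1.1.** *If $p\ge8$, $\max_{i,j}|X_{ij}|\le1$ and $a\le1/p$, then $ca^{-2}\le1/(1-r(z))\le Ca^{-2}$ for both chains and every $z$, with constants depending only on $(n,y,\alpha,\xi,b)$.*

Much of the work since 2014 has been qualitative. Zhang, Khare and Xing (2019) showed that a two-block Normal-Gamma sampler is trace class when $a>1/2$. Geometric ergodicity is known for horseshoe and other global-local samplers (Bhattacharya, Khare and Pal, 2022; Hamura, 2025), and for generalized inverse Gaussian mixtures with fixed error variance (Awadelkarim et al., 2026). Polynomial upper bounds on mixing times are available for the log-concave Bayesian lasso (Lee and Zhang, 2024; Cui and Qin, 2025). We know of no earlier result that gives the exact rate of either chain considered here, or its order as $a\to0$.

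Part (i) adapts the isoperimetric approach of the last two papers. Our posterior need not be log-concave, so we compare it with a model in which $\log\tau$ has a log-concave law. Parts (ii) and (iii) rest on the fact that $-\log\beta_j^2$ moves almost as a random walk while $\beta_j$ is small. The number $\rho$ is the minimum of the moment generating function of its increment. Such minima give the optimal rates of reflected walks (Lund and Tweedie, 1996), and $\rho(a)$ itself occurs in a drift coefficient of Pal and Khare (2014, eq. (3.30)). The difficulty is to transfer this number without loss to a nonreversible chain whose coordinates interact.

Section 2 fixes notation. Section 3 proves part (i), and Section 4 proves parts (ii) and (iii). Section 5 discusses what remains open. Auxiliary inequalities are collected in the appendix.

## 2. Notation

- Gamma and exponential laws are parametrized by rate, $\Psi$ is the digamma function, $|\cdot|$ is the Euclidean norm, and $x_j$ is column $j$ of $X$. As in Pal and Khare (2014), states with some $\beta_j=0$ are excluded.
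- We write $N=n+p+2\alpha$, $\gamma=\beta/\sigma$, $D=\operatorname{diag}\tau$, $\Omega=X^TX+D^{-1}$ and $\mu=\Omega^{-1}X^Ty$. Then $\mu^T\Omega\mu\le|y|^2$, and
$$
Q:=2\xi+|y-X\beta|^2+\beta^TD^{-1}\beta=R(\tau)+(\beta-\mu)^T\Omega(\beta-\mu),\tag{2.1}
$$
where $R(\tau)=2\xi+|y|^2-\mu^T\Omega\mu\in[2\xi,2\xi+|y|^2]$.
- The conditional law of $\sigma^2$ is that of $Q/\chi^2_N$, and that of $\beta$ is $N_p(\mu,\sigma^2\Omega^{-1})$. The $\tau_j$ are conditionally independent, with densities
$$
g(t\mid\gamma_j)\propto t^{-1/2}e^{-\gamma_j^2/(2t)}g(t).\tag{2.2}
$$
- $P_0$ is the prior law of $(\gamma,\tau)$, with expectation $E_0$. Relative to $P_0\otimes d\sigma^2$, the posterior density of $(\gamma,\tau,\sigma^2)$ is
$$
\mathcal Z^{-1}(\sigma^2)^{-n/2-\alpha-1}\exp\{-\xi/\sigma^2-|y/\sigma-X\gamma|^2/2\}.\tag{2.3}
$$
- Positive constants $C,c$ may change from line to line and depend only on $(n,y,\alpha,\xi,b)$. We write $A\lesssim B$ if $A\le CH^kB$ for an absolute $k$. The phrase "$\nu$ is small" means $\nu\le cH^{-k}$, with $c$ sufficiently small and the absolute constant $k$ sufficiently large. A quantity that is $\lesssim$ a fixed positive power of $\nu$ can then be made as small as needed.

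## 3. General shape parameters

In this section $\|\cdot\|$ is the norm of $L^2(\Pi)$. Let $E_\sigma,E_\tau,E_\beta$ be the orthogonal projections that average over the indicated block given the other two. Then $K=E_\sigma E_\tau E_\beta$.

### 3.1. Variance condition

**Proposition 3.1.** *With $A=C\{p+(1+\Lambda)^2(1+\nu^{-2})\}$, every square-integrable $F=F(\tau,\sigma^2)$ satisfies*
$$\operatorname{Var}_\Pi F\le A\left(\|F-E_\sigma F\|^2+\|F-E_\tau F\|^2\right).$$

*Proof.* Given $\tau$, the variable $\sigma^2$ has the law of $R(\tau)/\chi^2_{n+2\alpha}$. Its logarithm has a log-concave density and variance at most $\pi^2/2$. By Proposition A2(a), changing $\log\sigma^2$ by at most $p^{-1/2}$ changes the conditional law of $\beta$ by at most $1/2$ in total variation. Applying Proposition A1 conditionally on $\tau$ gives
$$
E_\Pi\operatorname{Var}(F\mid\tau)\le Cp\,\|F-E_\sigma F\|^2.\tag{3.1}
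$$

Next define a law for $(\gamma,\tau)$ by $d\Pi^\circ=e^{-|X\gamma|^2}dP_0/\mathcal Z^\circ$. Its $\tau$-marginal has density $\det(I+2XDX^T)^{-1/2}/\mathcal Z^\circ$ relative to the prior. Jensen's inequality and concavity of $\log\det$ give $\mathcal Z^\circ\ge e^{-\Lambda}$. Put $w_j=\log\tau_j$. By the Cauchy-Binet formula,
$$
\det(I+2XDX^T)=\sum_{J\subset\{1,\dots,p\}}2^{|J|}\det(X_J^TX_J)\,e^{\sum_{j\in J}w_j},
$$
which is log-convex in $w$. Under the prior, $w_j$ is a linear combination of at most two independent log-gamma variables. It has a log-concave density and variance at most $\nu^{-2}+9$. Hence $w$ has a log-concave law under $\Pi^\circ$.

A log-concave law on the line has Poincaré constant at most twelve times its variance (Bobkov, 1999). Poincaré inequalities tensorize and imply exponential concentration (Gromov and Milman, 1983). Thus $E_0\exp(|f-E_0f|/s_0)\le3$ for every 1-Lipschitz $f(w)$, with $s_0=C(1+\nu^{-2})^{1/2}$. Since $d\Pi^\circ/dP_0\le e^\Lambda$, Jensen's inequality gives $E_{\Pi^\circ}|f-E_0f|\le s_0(\Lambda+\log3)$. Under $\Pi^\circ$, the law of $\gamma$ given $w$ is $N_p(0,(2X^TX+D^{-1})^{-1})$. Propositions A1 and A2(a) now show that, for all square-integrable $f$ and $h$,
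$$
\operatorname{Var}_{\Pi^\circ}f(\tau)\le C(1+\Lambda)^2(1+\nu^{-2})\,E_{\Pi^\circ}\{f(\tau)-h(\gamma)\}^2.\tag{3.2}
$$

We now compare $\Pi$ with $\Pi^\circ$. Integrating (2.3) over $\gamma$ and $\sigma^2$ gives
$$\mathcal Z^{-1}\Gamma(n/2+\alpha)\{R(\tau)/2\}^{-n/2-\alpha}\det(I+XDX^T)^{-1/2}.$$
This determinant is within a factor $2^n$ of $\det(I+2XDX^T)$. So $c\le\mathcal Z/\mathcal Z^\circ\le C$, and the ratio of the two $\tau$-marginals also lies in $[c,C]$. On $\{1\le\sigma^2\le2\}$ we have $|y/\sigma-X\gamma|^2/2\le|y|^2+|X\gamma|^2$, and hence $\Pi\ge c\,\Pi^\circ\otimes d\sigma^2$. On the same set, the density of $\sigma^2$ given $\tau$ is at least $c$.

Regard $E_\tau F$ as a function of $(\gamma,\sigma^2)$, and put $f(\tau)=\int_1^2F\,d\sigma^2$ and $h(\gamma)=\int_1^2E_\tau F\,d\sigma^2$. The preceding comparisons and Jensen's inequality give
$$
E_{\Pi^\circ}(f-h)^2\le C\|F-E_\tau F\|^2,\qquad \|F-f\|^2\le CE_\Pi\operatorname{Var}(F\mid\tau).
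$$
Finally, $\operatorname{Var}_\Pi F\le2\|F-f\|^2+C\operatorname{Var}_{\Pi^\circ}f$. The result follows from (3.1) and (3.2). ∎

### 3.2. Density condition

**Proposition 3.2.** *For each $z$, the density $dK(z,\cdot)/d\Pi$ is bounded.*

*Proof.* Write $\pi$ for posterior densities, and let $C_z,c_z$ depend on $z$ and on the model. By Bayes' formula, the density in question at $z'$ equals
$$\pi(\tau\mid\beta,\sigma'^2)\,\pi(\beta\mid\tau',\sigma'^2)/\pi(\beta,\tau).$$
Restricting the normalizing integral in (2.2) to $t\ge2\tau_j$ gives $\pi(\tau\mid\beta,\sigma'^2)\le C_ze^{-c_z/\sigma'^2}$. Put $Q_*=Q(\beta,\tau')$. Since $Q_*\ge2\xi+\beta_j^2/\tau_j'$, Hadamard's inequality gives $\det\Omega(\tau')\le C_zQ_*^p$. By (2.1),
$$
\pi(\beta\mid\tau',\sigma'^2)\le C_z(Q_*/\sigma'^2)^{p/2}e^{-\{Q_*-R(\tau')\}/(2\sigma'^2)}\le C_z(1+\sigma'^{-p}).
$$
The product of these two bounds is bounded in $\sigma'$. ∎

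The next theorem contains Theorem 1.1(i).

**Theorem 3.1.** *With $A$ as in Proposition 3.1, there is a finite function $M$ such that $\|K^m(z,\cdot)-\Pi\|_{TV}\le M(z)\{1-1/(3A)\}^{m/2}$.*

*Proof.* Let $f$ have mean zero and put $F=E_\beta f$. By Pythagoras' theorem,
$$\delta:=\|F\|^2-\|Kf\|^2=\|F-E_\tau F\|^2+\|E_\tau F-E_\sigma E_\tau F\|^2.$$
Also $\|F-E_\sigma F\|^2\le\|F-E_\sigma E_\tau F\|^2\le2\delta$. Proposition 3.1 gives $\|F\|^2\le3A\delta$, so $\|Kf\|^2\le\{1-1/(3A)\}\|f\|^2$. Apply this $m-1$ times to a centered indicator, and integrate against the bounded density of Proposition 3.2. ∎

## 4. Small shape parameters

Throughout this section $\nu\le1/8$, and $u_j=-\log\beta_j^2$.

### 4.1. Random walk approximation

Let $\omega=(\chi,G,Z,\upsilon)$ have independent components: $\chi\sim\chi^2_N$, $G_j\sim\text{Gamma}(\frac12-\nu,1)$ and $Z_j\sim N(0,1)$ for $j\le p$, and $\upsilon$ uniform on $(0,1)$. Put $\zeta_j=\log(2G_j/Z_j^2)$. Then
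$$
\kappa(s):=Ee^{s\zeta_j}=\frac{\Gamma(\frac12-\nu+s)\Gamma(\frac12-s)}{\Gamma(\frac12-\nu)\Gamma(\frac12)}.
$$
On the real axis, $\kappa$ is strictly convex and symmetric about $\nu/2$, where it takes its minimum $\rho$. Uniformly in $\nu\le1/8$,
$$
Ee^{|\zeta_j|/3}\le C,\qquad|E\zeta_j|\le C\nu,\qquad P(\zeta_j\ge1)\ge c.\tag{4.1}
$$

**Proposition 4.1.** *A draw $z'\sim K(z,\cdot)$ can be realized as a measurable function of $(u,Q/\chi,G,Z,\upsilon)$, with $\sigma'^2=Q/\chi$, so that the following holds. Let $\mathcal F_j$ be the event that at least one of the identities*
$$
\tau_j'=\beta_j^2/(2\sigma'^2G_j),\qquad\beta_j'=\sigma'(\tau_j')^{1/2}Z_j\tag{4.2}
$$
*fails. Then $u_j'=u_j+\zeta_j$ off $\mathcal F_j$, and for all $z$ and $j$,*
$$
P(\mathcal F_j)\lesssim e^{-u_j/3},\qquad Ee^{u_j'/3}\lesssim1+e^{u_j/3}.\tag{4.3}
$$

*Proof.* Condition on $\sigma'$ and fix a set of coordinates $J$. Given $\tau'$, the law of $\gamma_J'$ has density proportional to
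$$\exp\{y^TBX_J\gamma_J'/\sigma'-(X_J\gamma_J')^TBX_J\gamma_J'/2\}$$
relative to $N(0,D_J')$, where $B=(I+X_{J^c}D'_{J^c}X_{J^c}^T)^{-1}\preceq I$. The Kullback-Leibler divergence of $N(0,D_J')$ relative to this law is at most $s_J/2$, where
$$s_J=(1+|y|^2/\sigma'^2)\sum_{j\in J}\tau_j'|x_j|^2.$$
By Pinsker's inequality, the total variation distance is at most $\min(1,s_J^{1/2})\le s_J^{1/3}$.

First replace $\tau_J'$ by its value in (4.2), using Proposition A3. Then replace the conditional law of $\gamma_J'$ by $N(0,D_J')$. Since $EG_j^{-1/3}\le C$, the law of $(\tau_J',\beta_J')$ is within total variation distance
$$\epsilon_J\lesssim(1+\sigma'^{-2})^{2/3}\sum_{j\in J}|\beta_j|^{2/3}$$
of the law defined by (4.2).

Relabel so that $|\beta_1|\le\dots\le|\beta_p|$. Generate the pairs $(\tau_j',\beta_j')$ under both laws in this order, coupling their conditional laws maximally as long as all earlier pairs agree. The first disagreement occurs at index $i$ with probability at most $\epsilon_{\{1,\dots,i\}}+\epsilon_{\{1,\dots,i-1\}}$. Summing over $i\le j$ and using $E\sigma'^{-2}\le N/(2\xi)$ gives the first bound in (4.3). The variable $\upsilon$ is used to draw the true pairs conditionally on those in (4.2).

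A normal variable $V$ with standard deviation $s$ satisfies $E|V|^{-2/3}\le Cs^{-2/3}$, whatever its mean (Pal and Khare, 2014, Proposition A1). Since $(\Omega^{-1})_{jj}\ge1/\Omega_{jj}$,
$$E[e^{u_j'/3}\mid\tau',\sigma']\le C\sigma'^{-2/3}\{|x_j|^{2/3}+(\tau_j')^{-1/3}\}.$$
Proposition A3 now gives the second bound. ∎

### 4.2. Lower bound

The following proposition is Theorem 1.1(ii). Its proof is in the spirit of the kernel method for reflected walks (Fayolle, Iasnogorodski and Malyshev, 1999).

**Proposition 4.2.** *For every $z$, $r(z)\ge\rho$.*

*Proof.* For complex $s$ with $|\operatorname{Re}s|<1/6$, define
$$f_s=e^{su_1}1\{u_1>0\},\qquad\Theta_s=Kf_s-\kappa(s)f_s.$$
We claim that $|\Theta_s|\lesssim1$, uniformly in $s$ and in the state. Since $|f_s|^2\le1+e^{u_1/3}$, this follows from (4.3) when $u_1\le0$. When $u_1>0$,
$$
\Theta_s=E[f_s(u_1')-f_s(u_1+\zeta_1);\mathcal F_1]-E[e^{s(u_1+\zeta_1)};u_1+\zeta_1\le0].
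$$
By the Cauchy-Schwarz inequality and (4.3), the first term has modulus $\lesssim e^{u_1/6}e^{-u_1/6}$. The second has modulus at most $Ee^{|\zeta_1|/6}$. This proves the claim.

By Proposition A3, $E_0|\gamma_1|^{-2s}$ is finite for $0\le s<\nu$ and infinite for $s=\nu$. It follows from (2.3) that $\Pi f_s$ is finite and analytic for $\operatorname{Re}s<\nu$. The density (2.3) is bounded below on $\{1\le\sigma^2\le2,\ \max_j|\gamma_j|\le1/2\}$. Hence $\Pi f_s\to\infty$ as $s\uparrow\nu$.

Suppose that $r(z)<\rho$. The functions $c_i(s)=K^i\Theta_s(z)-\Pi\Theta_s$ are analytic, and $|c_i(s)|\lesssim\|K^i(z,\cdot)-\Pi\|_{TV}$. Since $\kappa\ge\rho$ on the real axis, the series
$$\Xi(s)=f_s(z)+\sum_{i\ge0}\kappa(s)^{-i-1}c_i(s)$$
converges uniformly, and is analytic, on a thin open rectangle containing $[-1/8,\nu]$. For real $s<\nu$, invariance gives $\Pi\Theta_s=\{1-\kappa(s)\}\Pi f_s$. Induction on $m$ then yields
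$$
\kappa(s)^{-m}\{K^mf_s(z)-\Pi f_s\}=f_s(z)-\Pi f_s+\sum_{i<m}\kappa(s)^{-i-1}c_i(s).
$$
For $s\in(-1/8,0)$ we have $\kappa(s)>1$ and $0\le f_s\le1$, so the left side tends to zero. Thus $\Pi f_s=\Xi(s)$ on this interval, and by analytic continuation on $(-1/8,\nu)$. But $\Xi(s)$ stays bounded as $s\uparrow\nu$, a contradiction. ∎

### 4.3. Drift conditions

From now on $\nu$ is small, and the chain is driven by i.i.d. copies $\omega(1),\omega(2),\dots$ of $\omega$. Define
$$U(z)=Q^{1/4}+|\beta|^2/Q.$$

**Proposition 4.3.** *For every starting point,*
$$
EU(z_m)\le e^{-m/(8N)}U(z)+CH^5\qquad(m\ge0),\tag{4.4}
$$
$$
Ee^{q\nu u_j(m)^+}\le Ce^{q\nu u_j^+}\qquad(m\le\nu^{-2},\ q\in\{1,16\}).\tag{4.5}
$$

*Proof.* By (2.1), $Q'=R(\tau')+Q\chi'/\chi$, where $\chi'\sim\chi^2_p$ is independent of $(\chi,\tau')$. Since $N-p\ge1$ and $\Psi'(x)\ge1/x$,
$$
\log E(\chi'/\chi)^{1/4}=\int_0^{1/4}\left\{\Psi(\tfrac p2+t)-\Psi(\tfrac N2-\tfrac14+t)\right\}dt\le-\frac1{8N}.\tag{4.6}
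$$
Also $\beta_j'^2/Q'\le\tau_j'$. Proposition A3 and Young's inequality give
$$
E\tau_j'\le C+C(N\beta_j^2/Q)^{3/4}\le\beta_j^2/(2Q)+CN^3.\tag{4.7}
$$
Hence $KU\le e^{-1/(8N)}U+CH^4$, which implies (4.4).

For (4.5), let $\varphi(u)=\cosh\{q(\nu u-1)^+\}$, which is within constant factors of $e^{q\nu u^+}$. Taylor's formula and (4.1) give $E\varphi(u+\zeta_j)\le(1+C\nu^2)\varphi(u)$. If $u_j\ge1/(2\nu)$, then (4.3) and Jensen's inequality give $E\varphi(u_j')^2\lesssim\varphi(u_j)^2$, and so
$$E[\varphi(u_j');\mathcal F_j]\lesssim e^{-1/(12\nu)}\varphi(u_j).$$
If $u_j<1/(2\nu)$, the inequality $\varphi(u)\le1+e^{(u-1/\nu)/3}$ and (4.3) give $E\varphi(u_j')-1\lesssim e^{-1/(6\nu)}$. In both cases $E\varphi(u_j')\le(1+C\nu^2)\varphi(u_j)$. Iteration proves (4.5). ∎

### 4.4. Comparison with reflected walks

Put $S_j(m)=\sum_{i\le m}\zeta_j(i)$ and $v(w)=2e^{\nu w/2}-1$. Let $T=\lfloor t_0\nu^{-2}\rfloor$, where $t_0\le1/2$. For $w\ge0$,
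$$Ev(w+S_j(T))=\rho^Tv(w)-(1-\rho^T).$$
The negative part of $v(w+S_j(T))$ is at most $1\{S_j(T)<-1/\nu\}$. By a fourth moment bound, its expectation is at most $Ct_0^2$. On the other hand, $ct_0\le1-\rho^T\le Ct_0$. We may therefore fix absolute constants $t_0,\eta>0$ such that
$$
\rho^T\ge\tfrac12,\qquad E\,v(w+S_j(T))^+\le\rho^Tv(w)-2\eta\quad(w\ge0).\tag{4.8}
$$
The spare term $2\eta$ will absorb the approximation errors without changing the factor $\rho^T$.

Set
$$
\varepsilon=\nu^{1/32},\quad L=\nu^{-1/4},\quad\Delta=\varepsilon^3/\nu,\quad T_2=\lceil\varepsilon^4/\nu^2\rceil,\quad T_1=T-T_2-1.
$$
Define reflected walks by $W_j(0)=u_j^+$ and $W_j(m)=\{W_j(m-1)+\zeta_j(m)\}^+$.

**Proposition 4.4.** *Suppose $U(z)\le L$. Outside an event of probability $\lesssim\varepsilon$, the following hold for all $j$:*

*(a) $|u_j(m)^+-W_j(m)|\le\Delta$ for $m\le T$;*

*(b) $W_j(m)>2\Delta$, and hence $u_j(m)>L$, for $T_1\le m\le T$;*

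*(c) $\mathcal F_j$ occurs at none of the steps $T_1+1,\dots,T$.*

*Proof.* A union bound costs a factor $p\le H$, so we fix $j$ and drop it from $u,\zeta,S$ and $W$.

*Step 1: time spent below $L$.* We show that
$$
E\#\{m<T:u(m)\le L\}\lesssim\nu^{-7/4}.\tag{4.9}
$$
For $s\ge1$, let $h_s(x)=x^+/s-\log(1+x^+/s)$. This function is convex and $1/s$-Lipschitz, with second derivative $(s+x)^{-2}$ for $x>0$. Keeping the Taylor remainder only on $\{\zeta\ge1\}$ and using (4.1), we get
$$
Eh_s(x+\zeta)-h_s(x)\ge c(s+x)^{-2}-C\nu/s\qquad(x\ge0).\tag{4.10}
$$

For $u\ge L_0\ge0$, (4.3) gives $E[h_1(u-L_0+\zeta);\mathcal F_j]\lesssim(1+u-L_0)e^{-u/6}$. Choose $L_0$, with $e^{L_0}\lesssim1$, so that this is at most half of $c(1+u-L_0)^{-2}$. Then $h(z)=h_1(u-L_0)$ satisfies, at every state,
$$
Kh-h\ge c(1+u^+)^{-2}1\{u\ge L_0\}-C\nu.\tag{4.11}
$$
We also have $h(z_m)-h(z)\le\nu^{-1}e^{\nu\{u(m)^+-u^+\}}$. Together with (4.5) and (4.11), this shows that
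$$
|Eh(z_m)-h(z)|\le C/\nu\qquad(m\le\nu^{-2}).\tag{4.12}
$$
Summing (4.11) along the chain, we find that the expected number of $m<T$ with $L_0\le u(m)\le L$ is at most $CL^2/\nu$.

Next we claim that $K^ph\gtrsim L^{-3}$ on $\{U\le L\}$. Start from such a state, and let $\chi_m,\chi_m'$ be the independent chi-square variables of step $m$, as in (4.6). Since $R\ge2\xi$,
$$
\sigma_p^2\ge2\xi\sum_{i=0}^{p-1}A_i,\qquad A_i=\chi_p^{-1}\prod_{l=p-i}^{p-1}\frac{\chi_l'}{\chi_l}.
$$
We have $E(\chi/\chi')^{1/4}\le1+C/p$, so $EA_i^{-1/4}\le CN^{1/4}$. Convexity of $x^{-1/4}$ gives $E\sigma_p^{-1/2}\le C(N/p)^{1/4}\le C$. By (4.4) and (4.7), $E\sigma_p^{1/2}\lesssim L$ and $E\tau_j(p)\lesssim L$. With probability at least $1/2$, therefore, $\sigma_p\ge c$ and $\sigma_p^2\tau_j(p)\lesssim L^5$.

Given such values, $\beta_j(p)$ is normal with standard deviation $s\le\sigma_p\tau_j(p)^{1/2}$. Its mean has modulus at most $s|y|/\sigma_p\le Cs$, because $\mu^T\Omega\mu\le|y|^2$. Hence $u(p)\ge L_0+1$ with probability $\gtrsim L^{-5/2}$, which proves the claim.

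Now $h=0$ on $\{u<L_0\}$, and $K^ph-h\ge-Cp\nu$ everywhere by (4.11). By (4.12), the telescoping sum $\sum_{m<T}E(K^ph-h)(z_m)$ is at most $Cp/\nu$. So the expected number of $m<T$ with $u(m)<L_0$ and $U(z_m)\le L$ is $\lesssim L^3/\nu$. By (4.4), the expected number with $U(z_m)>L$ is $\lesssim T/L$. The three counts together give (4.9).

*Step 2: proof of (a).* Let $Y_m=\sum_{i<m}\zeta(i+1)1\{u(i)\le L\}$. Doob's inequality, (4.1) and (4.9) give
$$E\max_{m\le T}|Y_m|\lesssim\nu^{-7/8}=\varepsilon\Delta.$$
So $\max_{m\le T}|Y_m|\le\Delta/4$ outside an event of probability $\lesssim\varepsilon$. By (4.3), outside a further event of probability $\lesssim Te^{-L/3}$, every step from $u\le L$ ends at or below $2L$, and $\mathcal F_j$ occurs at no step from $u>L$.

Let $W^*$ be the reflected walk started at $u^+$ with increments $\zeta(m+1)1\{u(m)>L\}$. On the remaining event, induction on $m$ gives
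$$u(m)-2L\le W^*(m)\le\max\{u(m),L\}.$$
Reflection is 2-Lipschitz in the supremum norm of the partial sums, so $|W-W^*|\le\Delta/2$. Since $2L\le\Delta/2$, (a) follows.

*Step 3: proof of (b) and (c).* The reflected walk $W^0$ started at zero satisfies $W^0\le W$, and $W^0(m)$ has the law of $\max_{0\le i\le m}S(i)$. Thus $EW^0(T_1)\le C/\nu$, and $P(W^0(m)\le s)$ is nonincreasing in $m$. Take $s=\varepsilon/\nu$ and sum (4.10) along $W^0$. This gives
$$cT_1s^{-2}P(W^0(T_1)\le s)\le C/(\nu s),$$
so $P(W(T_1)\le s)\le C\varepsilon$. Doob's inequality gives $E\max_{T_1\le m\le T}|S(m)-S(T_1)|\le C\varepsilon s$. Outside an event of probability $C\varepsilon$, we therefore have $W(m)>s/2>2\Delta$ on $[T_1,T]$. This proves (b). Statement (c) follows from (b) and Step 2. ∎

### 4.5. Contraction condition

We use a weighted Hamming distance with an added drift function, in the spirit of Hairer, Mattingly and Scheutzow (2011). For states $z,\tilde z$, put $w_j=\max(u_j,\tilde u_j,0)$ and
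$$
d_j=v(w_j)1\{u_j\ne\tilde u_j\},\qquad d(z,\tilde z)=\sum_{j=1}^pd_j+1\{z\ne\tilde z\}\left[\eta+L^{-1/2}\{U(z)+U(\tilde z)\}\right].
$$

**Proposition 4.5.** *For all $z,\tilde z$, the laws $K^T(z,\cdot)$ and $K^T(\tilde z,\cdot)$ have a coupling with $E\,d(z_T,\tilde z_T)\le\rho^Td(z,\tilde z)$.*

*Proof.* Assume $z\ne\tilde z$. The two copies share all their driving variables, with two exceptions.

1. Let $J=\{j:W_j(T_1)=\tilde W_j(T_1)\}$ and $\delta_j=u_j(T_1)-\tilde u_j(T_1)$. Given the first $T_1$ steps, and independently for each $j\in J$, couple $(\log\tilde G_j(m))_{T_1<m<T}$ maximally with $(\log G_j(m)+\delta_j/T_2)_{T_1<m<T}$.
2. At step $T$, couple $\chi$ and $\tilde\chi$ so that the two new values of $\sigma^2$ agree with maximal probability.

Each copy is still driven by an i.i.d. sequence with the correct law. By Proposition A2(b), the first coupling fails for coordinate $j$ with conditional probability at most $|\delta_j|/T_2^{1/2}$.

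Let $d_j(T)$ be the value of $d_j$ at time $T$. Compute $S_j$ from the first copy, and put
$$\bar d_j=1\{u_j\ne\tilde u_j\}\,v(w_j+S_j(T))^+,\qquad\mathrm{err}_j=Ed_j(T)-E\bar d_j.$$
For the coordinate under consideration, write $x=\nu w_j$. By (4.5), $Ed_j(T)^2\le Ce^x$.

*Step 1: a bound for all starting points.* We claim that
$$
\mathrm{err}_j\le Ce^{-3x/2}.\tag{4.13}
$$
This is clear for $x<1$. For $x\ge1$, consider the event on which

- $\max_{m\le T}|S_j(m)|\le w_j/4$;
- in neither copy does $\mathcal F_j$ occur at a step taken from a state with $u_j\ge w_j/4$;
- a copy that starts with $u_j<w_j/2$ ends with $u_j\le3w_j/4$.

Each condition fails with probability at most $Ce^{-4x}$. For the first, apply Doob's inequality to $e^{\pm16\nu S_j}$. For the second, (4.3) gives a bound $\lesssim Te^{-x/(12\nu)}$. For the third, use (4.5) with $q=16$.

On this event, a copy starting at or above $w_j/2$ follows the increments of $S_j$ until time $T_1$. If $u_j=\tilde u_j$, then $\delta_j=0$. If $u_j\ne\tilde u_j$, the upper reflected walk does not reach zero by time $T_1$, so $j\notin J$. In either case both copies use the same $G_j$ throughout, and $d_j(T)\le\bar d_j$. The Cauchy-Schwarz inequality on the complementary event gives (4.13).

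*Step 2: a bound when $U(z)+U(\tilde z)\le L$.* Let $\mathcal G$ be the event that the conclusions of Proposition 4.4 hold for both copies and all couplings in item 1 succeed. Those conclusions imply $|\delta_j|\le2\Delta$ for $j\in J$. Since $\Delta/T_2^{1/2}\le\varepsilon$, we have $P(\mathcal G^c)\lesssim\varepsilon$.

On $\mathcal G$, the shifts make $u_j$ and $\tilde u_j$ agree at times $T-1$ and $T$ for every $j\in J$. If $j\notin J$, then $u_j\ne\tilde u_j$ initially, and the upper reflected walk stays positive up to time $T$. Hence
$$d_j(T)\le v(w_j+S_j(T)+\Delta)\le\bar d_j+C\varepsilon^3e^{\nu\{w_j+S_j(T)\}/2}.$$
Using the Cauchy-Schwarz inequality on $\mathcal G^c$, we obtain $\mathrm{err}_j\lesssim\varepsilon^{1/2}e^{x/2}$. The geometric mean of this bound and (4.13) gives
$$
\mathrm{err}_j\lesssim\varepsilon^{1/4}.\tag{4.14}
$$

*Step 3: coalescence.* Suppose in addition that $u=\tilde u$. Then $J=\{1,\dots,p\}$, so $u(T-1)=\tilde u(T-1)$ on $\mathcal G$. On this event, (4.2) shows that both copies satisfy
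$$
Q(m)=2\xi+|y-X\beta(m)|^2+Q(m-1)B_m\qquad(T_1<m<T),
$$
with the same multipliers $B_m=|Z(m)|^2/\chi(m)$, and with $|\beta(m)|^2\le pe^{-L}$. Thus, on $\mathcal G$, the difference $|Q(T-1)-\tilde Q(T-1)|$ is at most
$$
Y=\{Q(T_1)+\tilde Q(T_1)\}\prod_{T_1<m<T}B_m+CH^3e^{-L/2}\sum_{T_1<i<T}\ \prod_{i<m<T}B_m.
$$
By (4.4) and (4.6), $EY^{1/4}\lesssim Le^{-T_2/(8N)}+e^{-L/8}$, so $P(Y>\varepsilon)\le\varepsilon$. Since $Q\ge2\xi$, Proposition A2(b) shows that the coupling in item 2 fails with conditional probability $\lesssim|Q(T-1)-\tilde Q(T-1)|$. If it succeeds and $u(T-1)=\tilde u(T-1)$, then $z_T=\tilde z_T$ by Proposition 4.1. Therefore
$$
P(z_T\ne\tilde z_T)\lesssim\varepsilon.\tag{4.15}
$$

*Step 4: conclusion.* Put $\mathcal U=L^{-1/2}\{U(z)+U(\tilde z)\}$. By (4.4), its expected value at time $T$ is at most $\mathcal U/4+\varepsilon$. We use (4.8) in each of three cases.

If $U(z)+U(\tilde z)>L$, then (4.13) gives
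$$E\,d(z_T,\tilde z_T)\le\rho^T\sum_jd_j+\mathcal U/4+Cp.$$
Here $Cp\le L^{1/2}/4\le\mathcal U/4$.

If $U(z)+U(\tilde z)\le L$ and $u\ne\tilde u$, then (4.14) gives
$$E\,d(z_T,\tilde z_T)\le\rho^T\sum_jd_j-2\eta+\eta+\mathcal U/4+CH^k\varepsilon^{1/4}.$$

If $U(z)+U(\tilde z)\le L$ and $u=\tilde u$, then $d(z,\tilde z)=\eta+\mathcal U$, and (4.14) and (4.15) give
$$E\,d(z_T,\tilde z_T)\le\mathcal U/4+CH^k\varepsilon^{1/4}.$$

Since $\nu$ is small, $CH^k\varepsilon^{1/4}\le\eta/2$. As $\rho^T\ge1/2$, each bound is at most $\rho^Td(z,\tilde z)$. ∎

Theorem 1.1(iii) follows from Proposition 4.2 and the next result.

**Theorem 4.1.** *If $\nu\le cH^{-k}$, then for all $z$ and $m$,*
$$
\|K^m(z,\cdot)-\Pi\|_{TV}\le C\Big\{p+\sum_{j=1}^p|\beta_j|^{-\nu}+\nu^{1/8}U(z)\Big\}\rho(\nu)^m.
$$

*Proof.* By Proposition 4.5, if a bounded $f$ satisfies $|f(z)-f(\tilde z)|\le d(z,\tilde z)$ for all pairs, then so does $\rho^{-T}K^Tf$. This applies to $\eta$ times any indicator. Iterating, and integrating $\tilde z$ against $\Pi$, gives
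$$\|K^{iT}(z,\cdot)-\Pi\|_{TV}\le\eta^{-1}\rho^{iT}\int d(z,\tilde z)\,\Pi(d\tilde z).$$
Now $d_j\le2(1+|\beta_j|^{-\nu}+|\tilde\beta_j|^{-\nu})$. From (2.3) and $\mathcal Z\ge ce^{-\Lambda}$, we get $\Pi|\beta_j|^{-\nu}\le Ce^\Lambda E_0\tau_j^{-\nu/2}$. This is at most $C$, because $\Lambda\le C\nu H^2$ and $E_0\tau_j^{-\nu/2}\le C\Gamma(a/2)/\Gamma(a)\le C$. By (4.4) and Theorem 3.1, $\Pi U\le CH^5\le L^{1/2}$. This proves the bound when $T$ divides $m$. The general case follows because the distance is nonincreasing in $m$ and $\rho^{-T}\le2$. ∎

## 5. Discussion

Both samplers are geometrically ergodic for every sample size and every shape parameter, which settles the case left open by Pal and Khare (2014). A small shape parameter nevertheless has a computational cost. Whatever the data and the starting point, the relaxation time is at least of order $a^{-2}$. For the choice $a=1/p$, this is order $p^2$.

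Two limitations remain. First, the constants in the upper bounds depend on $n$ and $y$, and our proofs allow this dependence to be exponential or worse. The upper bounds therefore describe many predictors with a fixed sample, whereas the lower bound has no such restriction. Second, we have not optimized the exponent $k$, and the exact formula is not proved at $a=1/p$. There, Corollary 1.1 gives the relaxation time only up to a constant factor. Our coupling needs a stretch of time during which all coefficients are very small, so extending the exact formula to $a=1/p$ appears to require a different argument.

## Appendix: Auxiliary inequalities

The first proposition is a version of the standard argument combining isoperimetry with close coupling, as used by Cui and Qin (2025).

**Proposition A1.** *Let $(w,V)$ be a random pair, where $w$ has a log-concave density on a Euclidean space. Suppose that $\inf_tE|f(w)-t|\le s$ for every 1-Lipschitz $f$. Suppose also that the conditional laws of $V$ at $w$ and $w'$ are within $1/2$ in total variation whenever $|w-w'|\le\delta$. Then, for an absolute $C$ and all square-integrable $f,h$,*
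$$\operatorname{Var}f(w)\le C(1+s^2/\delta^2)\,E\{f(w)-h(V)\}^2.$$

*Proof.* Let $\mathsf m$ be the law of $w$. For log-concave laws, the first assumption implies Cheeger's isoperimetric inequality with constant $c/s$, where $c$ is absolute (Milman, 2009, Theorem 1.5). Consequently, if $A_1,A_2,A_3$ partition the space and $A_1,A_2$ are at distance at least $\delta$, then
$$\mathsf m(A_3)\ge(c\delta/s)\min\{\mathsf m(A_1),\mathsf m(A_2)\}.$$

Let $P$ be the reversible kernel that draws $V$ given $w$ and then $w'$ given $V$. For a set $A$, take
$$A_1=\{w\in A:P(w,A^c)<1/4\},\qquad A_2=\{w\notin A:P(w,A)<1/4\}.$$
These sets are at distance at least $\delta$, and $\min\{\mathsf m(A_1),\mathsf m(A_2)\}\ge\min\{\mathsf m(A),\mathsf m(A^c)\}-\mathsf m(A_3)$. By reversibility,
$$\int_AP(w,A^c)\,d\mathsf m\ge\mathsf m(A_3)/8\ge c\min(1,\delta/s)\min\{\mathsf m(A),\mathsf m(A^c)\}.$$
The spectral gap of a reversible kernel is at least an absolute multiple of its squared conductance (Lawler and Sokal, 1988). The Dirichlet form of $P$ is $E\operatorname{Var}(f(w)\mid V)$, which is at most $E\{f(w)-h(V)\}^2$. ∎

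**Proposition A2.** *(a) If $B\succeq0$, the laws $N_p(0,(B+\operatorname{diag}e^{-w})^{-1})$ at $w$ and $w'$ are within $|w-w'|/2$ in total variation.*

*(b) Adding $s$ to the logarithm of each of $m$ independent gamma variables of shape $q$ changes their joint law by at most $|s|(qm)^{1/2}/2$ in total variation.*

*Proof.* Along a smooth path of densities, total variation is at most half the integral of the square root of the Fisher information. In (a), the information along the segment from $w$ to $w'$ is $\frac12\operatorname{tr}\{(MV)^2\}$. Here $V=\operatorname{diag}(w'-w)$ and $M=D^{-1/2}(B+D^{-1})^{-1}D^{-1/2}\preceq I$, with $D=\operatorname{diag}e^w$ evaluated along the segment. This is at most $|w-w'|^2/2$. In (b), the information along the path is $qms^2$. ∎

**Proposition A3.** *Let $\nu\le1/8$. Then $g(t)\propto t^{\nu-1}\ell(t)$, where $\ell$ is positive and nonincreasing, and $0\le1-\ell(t)\le Ct^{1/2}$. Moreover, for scalar $\gamma\ne0$, let $\tau\sim g(\cdot\mid\gamma)$ and $\tau^\circ=\gamma^2/(2G)$, where $G\sim\mathrm{Gamma}(\frac12-\nu,1)$. Their laws are within $C|\gamma|^{2/3}$ in total variation, and*
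$$E\tau^{-1/3}\le C(1+|\gamma|^{-2/3}),\qquad E\tau\le C(1+|\gamma|^{3/2}).$$

*Proof.* In the Normal-Gamma model, $\ell(t)=e^{-bt}$. In the Dirichlet-Laplace model, conditioning on $\psi$ gives $\ell(t)=E\exp\{-\frac12(t/\psi^*)^{1/2}\}$ with $\psi^*\sim\text{Gamma}(1-\nu,1/2)$. Since $E(\psi^*)^{-1/2}\le C$, the first assertion follows.

The law of $\tau$ has density $\ell/E\ell(\tau^\circ)$ relative to that of $\tau^\circ$. Their distance is therefore at most
$$1-E\ell(\tau^\circ)\le CE(\tau^\circ)^{1/3}\le C|\gamma|^{2/3}.$$
For $|\gamma|\le1$ we have $E\ell(\tau^\circ)\ge c$, so $E\tau^{-1/3}\le C|\gamma|^{-2/3}$. By the monotone likelihood ratio in (2.2), $E\tau^{-1/3}$ decreases in $|\gamma|$. This covers $|\gamma|>1$.

In the Normal-Gamma model, integration by parts gives $bE\tau^2=(a+\frac12)E\tau+\gamma^2/2$, so $E\tau\le C(1+|\gamma|)$. In the Dirichlet-Laplace model, $\lambda$ given $\gamma$ has density proportional to $t^{a-2}e^{-t/2-|\gamma|/t}$, and $E(\psi\mid\lambda,\gamma)=1+|\gamma|/\lambda$ (Pal and Khare, 2014, eqs. (4.6) and (4.9)). Integration by parts gives $E\lambda^2=2aE\lambda+2|\gamma|$, so $E\lambda^2\le C(1+|\gamma|)$. Finally, $E\tau=E\lambda^2+|\gamma|E\lambda\le C(1+|\gamma|^{3/2})$. ∎
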